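# Fixed-Time ISS for Networks of Discrete-Time Systems: The Optimal Horizon of the Finite-Horizon Small-Gain Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a network of $n$ discrete-time systems can depend on its initial state under a finite-horizon small-gain condition. Each subsystem satisfies an $M$-step Lyapunov estimate in which its neighbors enter through a maximum, and the $N$-th iterate of the gain around every simple cycle vanishes. For $n=2$, Rubaiyat and Poveda proved fixed-time input-to-state stability (FxT-ISS) with horizon $2NM$. For every interconnection graph, we show that the best horizon valid for all such networks is $MH$, where $H$ is an extremal function of walks. In the worst case over graphs, we find $\log H$ up to absolute constant factors for all $n,N\ge2$. In particular, $H=2^{\Theta(n)}$ for fixed $N\ge2$, and $H=N^{\log^*n+O(1)}$ for $N=2^n$. We also find the exact asymptotics as $N\to\infty$ on every strongly connected graph. For fixed $N\ge3$, the worst case over graphs in which one subsystem lies on every cycle is $2^{n/2+o(n)}$.

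## I. INTRODUCTION

Input-to-state stability (ISS) is a standard way to describe the robustness of discrete-time algorithms [1]. Its fixed-time version requires the initial state to drop out of the estimate after a number of iterations that is the same for all solutions [2], [3], [4]. This number, the *horizon*, is the main piece of information that FxT-ISS adds to ISS. A small-gain theorem for FxT-ISS should therefore say how the horizon grows when subsystems are interconnected.

Network small-gain theorems are well developed for asymptotic stability [5], including finite-step versions in discrete time [6], [7]. When gains are aggregated by a maximum, it suffices to test the simple cycles. The survey [8] covers this cyclic condition and its finite-time variants. For FxT-ISS in discrete time, Rubaiyat and Poveda treated two subsystems in [3] and [4]. The closest result to ours is [4, Thm. 2], whose proof gives the horizon $2NM$ when the subsystems have horizon $M$ and $N$ turns around the loop remove the initial state. Related transient bounds are known for matrices over commutative semirings, in terms of the number of circuits [9] or polynomial in the dimension [10]. They do not apply here, because nonlinear gains do not commute.

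This paper makes two contributions. First, we extend [4, Thm. 2] to any number of subsystems with max-aggregated gains, with a horizon that is optimal for every graph and all $N$ and $M$. The stability argument unrolls the gain inequalities, as in [4]. The new point is that the optimal horizon is governed by a forbidden-subsequence problem in the spirit of Davenport and Schinzel [11]. Second, and mainly, we solve that problem up to absolute constants in the exponent, uniformly in $n,N\ge2$. For fixed $N\ge2$, the worst horizon is not polynomial in $n$, as the case $n=2$ might suggest. Nor is it factorial, as counting cycles would suggest. It is singly exponential, and an iterated logarithm appears when $N$ grows with $n$. We obtain sharp constants for a fixed strongly connected graph as $N\to\infty$, and for networks with a hub when $N\ge3$ is fixed.

Section II fixes the notation. Sections III and IV state the results, Section V contains the proofs, and Section VI concludes.

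## II. PRELIMINARIES

### A. Notation

We write $[n]=\{1,\dots,n\}$, $|x|_{\mathcal A}$ for the Euclidean distance to a closed set $\mathcal A$, and $h^k$ for the $k$-fold composition of $h$. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. A maximum over the empty set is $0$. Logarithms are in base 2, and $\log^*n$ is the number of applications of $\log$ needed to bring $n$ to at most $1$.

Following [4], a system $x^+=g(x,u)$ renders $\mathcal A$ *FxT-ISS with horizon $K$* if all solutions satisfy
$$|x(k)|_{\mathcal A}\le\max\{\beta(|x(0)|_{\mathcal A},k),\ \chi(\|u\|_{[0,k-1]})\},\qquad k\ge0. \tag{1}$$
Here $\|u\|_I=\max_{\ell\in I}|u(\ell)|$ and $\chi\in\mathcal K$. The function $\beta$ is nonincreasing in $k$, with $\beta(\cdot,k)\in\mathcal K$ for $k<K$ and $\beta(\cdot,k)\equiv0$ for $k\ge K$.

### B. Walks and Cycles

Let $G=([n],E)$, $n\ge2$, be a digraph without self-loops. We regard a walk as a word $w=e_1\cdots e_L$ over $E$, of length $|w|=L$. A *segment* is a block of consecutive letters, and $w'\preceq w$ means that $w'$ is a not necessarily consecutive subsequence of $w$.

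A *cycle* is a nonempty closed walk that repeats no vertex apart from its endpoint, called its *root*. Let $\Lambda(G)$ be the number of cycles. Since rotations have different roots, $\Lambda(G)$ is also the total length of the cycles counted up to rotation.

**Definition 1.** A walk $w$ is *$N$-free* if no cycle $C$ satisfies $C^N\preceq w$. We set
$$H(G,N):=1+\max\{|w|:\ w\text{ is an $N$-free walk in }G\},$$
and let $H(n,N)$ be the maximum of $H(G,N)$ over all digraphs on $[n]$. $\square$

These numbers are finite by Theorem 3(a) below.

## III. A FINITE-HORIZON SMALL-GAIN THEOREM FOR NETWORKS

Consider the network
$$x_i^+=g_i(x_1,\dots,x_n,u),\qquad x_i\in\mathbb R^{d_i},\quad i\in[n], \tag{2}$$
and a set $\mathcal A=\prod_i\mathcal A_i$ with each $\mathcal A_i$ nonempty and closed.

### A. Main Assumptions and Result

**Assumption 1.** There are functions $V_i:\mathbb R^{d_i}\to\mathbb R_{\ge0}$ with the following properties.

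(a) $\underline\alpha_i(|x_i|_{\mathcal A_i})\le V_i(x_i)\le\overline\alpha_i(|x_i|_{\mathcal A_i})$ for some $\underline\alpha_i,\overline\alpha_i\in\mathcal K_\infty$.

(b) $V_i(g_i(x,u))\le\sigma(\max\{V_1(x_1),\dots,V_n(x_n),|u|\})$ for some $\sigma\in\mathcal K_\infty$.

(c) There are an integer $M\ge1$, functions $\gamma_i\in\mathcal K_\infty$, and continuous nondecreasing gains $\gamma_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, $e\in E$, with $\gamma_e(0)=0$, such that every solution satisfies, for all $k\ge0$,
$$V_i(x_i(k+M))\le\max_{j:\,(j,i)\in E}\gamma_{(j,i)}\Big(\max_{k\le\ell<k+M}V_j(x_j(\ell))\Big)+\gamma_i(\|u\|_{[k,k+M-1]}). \tag{3}$$

The gain of a walk $w=e_1\cdots e_L$ is $\gamma_w:=\gamma_{e_L}\circ\dots\circ\gamma_{e_1}$. The empty walk has gain $\mathrm{id}$. For an integer $N\ge1$, the small-gain condition is
$$\gamma_C^N\equiv0\qquad\text{for every cycle }C\text{ of }G. \tag{4}$$

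The first result identifies the optimal horizon. All proofs are in Section V.

**Theorem 1.**

(a) Under Assumption 1 and (4), the network (2) renders $\mathcal A$ FxT-ISS with horizon $K=M\,H(G,N)$.

(b) For every $G$, $N$ and $M$, there is a network with continuous dynamics and $\mathcal A=\{0\}$ that satisfies Assumption 1 and (4) and has a zero-input solution with $x(K-1)\neq0$. $\square$

### B. Connections with the Two-Subsystem Theorem

**Remark 1.** Let $G$ be the cycle on two vertices, so that $H(G,N)=2N$. Then [4, Assumption 1] implies Assumption 1, and the small-gain condition of [4, Thm. 2] at zero input is (4). Thus Theorem 1(a) contains that theorem. The network in part (b) satisfies all the hypotheses of [4, Thm. 2], including one-step dissipation, so the horizon $2NM$ found there is optimal. $\square$

## IV. GROWTH OF THE OPTIMAL HORIZON

### A. The Worst Case over All Graphs

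For $n,N\ge2$, define
$$\nu:=\max\Big\{1,\frac{\log N}{n}\Big\},\qquad\tau_0:=\nu,\qquad\tau_{j+1}:=2^{\tau_j},\qquad D:=\min\{j\ge1:\tau_j\ge n\}.$$
Then $1\le D\le\log^*n$, and $D=\log^*n$ whenever $N\le2^n$. The next theorem is the main result of the paper.

**Theorem 2.** For all $n,N\ge2$, with absolute implied constants,
$$\log H(n,N)=D\log N+O(n+\log N), \tag{5}$$
$$\log H(n,N)=\Theta(n+D\log N). \tag{6}$$
In particular, $H(n,N)=2^{\Theta(n)}$ for $2\le N\le2^{n/\log^*n}$, and $H(n,N)=N^{\log^*n+O(1)}$ for $N=2^n$. $\square$

**Remark 2.** By the last statement, no bound of the form $N^{O(1)}2^{O(n)}$ holds for all $n$ and $N$. Also, exponential growth does not require a dense graph. It occurs for every $N\ge2$ with all in-degrees and out-degrees at most two; see Section V-C. $\square$

### B. Fixed Graphs and Networks with a Hub

A vertex is a *hub* if it lies on every cycle. An example is a central controller in feedback with a feedforward plant.

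**Theorem 3.**

(a) For every $G$ and $N\ge1$, we have $H(G,N)\le n+(N-1)\Lambda(G)$. If $G$ is strongly connected, then also $H(G,N)\ge(N-\Lambda(G))\Lambda(G)$. In that case $H(G,N)=N\Lambda(G)+O(1)$ as $N\to\infty$ with $G$ fixed.

(b) Fix $N\ge3$. The maximum of $H(G,N)$ over digraphs on $[n]$ that have a hub is $2^{n/2+o(n)}$ as $n\to\infty$. $\square$

### C. Examples

**Example 1 (Rings).** For a directed ring, $\Lambda=n$, and every walk of length $nN-1$ is $N$-free. The upper bound in Theorem 3(a) is attained, and the optimal horizon is $nNM$. $\square$

**Example 2 (All-to-all coupling).** For the complete digraph, $\Lambda=\sum_{k=2}^n n!/(n-k)!$. As $N\to\infty$, the optimal horizon grows like $MN\Lambda$, with a factorial slope. For fixed $N\ge2$ it is only $M2^{\Theta(n)}$. $\square$

**Example 3 (A slow network).** Take $n=101$, $N=3$ and $M=1$. A ring settles within $303$ steps. Section V-C and Theorem 1(b) give a network with a hub and the same parameters that needs more than $2^{50}$ steps. $\square$

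## V. PROOFS

We repeatedly use the following observation.

**(O)** A word that misses an edge of a cycle $C$ contains, as a subsequence, fewer than $|C|$ consecutive letters of $C^N$.

### A. Proof of Theorem 1

Write $H=H(G,N)$.

*Step 1: walks of length $H$ have zero gain.* Every cycle satisfies $\gamma_C\le\mathrm{id}$. Indeed, $\gamma_C(s)>s$ would give $\gamma_C^N(s)>s$ by monotonicity, contradicting (4). A nonempty closed walk contains a cycle as a segment, and deleting that segment cannot decrease the gain. By induction, every closed walk has gain at most $\mathrm{id}$.

If $|w|=H$, then $C^N\preceq w$ for some cycle $C$. The letters of $w$ between consecutive letters of this copy of $C^N$ form closed walks. Deleting them gives $\gamma_w\le\gamma_{w''}\circ\gamma_C^N\circ\gamma_{w'}\equiv0$, where $w'$ and $w''$ are a prefix and a suffix of $w$.

*Step 2: inputs.* For $e=(j,i)$ and $r\ge0$, put $\gamma_{e,r}(s):=\gamma_e(s)+\gamma_i(r)$, and define $\gamma_{w,r}$ by composition. Suppose $\gamma_w\equiv0$. A composition of unbounded nondecreasing gains is unbounded, so some edge of $w$ has a bounded gain. Let $e=(j,i)$ be the first such edge, and let $w''$ be the part of $w$ after it. Letting $s\to\infty$ gives
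$$\theta_w(r):=\sup_{s\ge0}\gamma_{w,r}(s)=\gamma_{w'',r}\big(\sup\gamma_e+\gamma_i(r)\big). \tag{7}$$
Hence $\theta_w$ is finite, continuous and nondecreasing, and $\theta_w(0)=0$.

*Step 3: proof of (a).* Let $v_i(k):=V_i(x_i(k))$. Fix $k\ge K$ and put $r:=\|u\|_{[k-K,k-1]}$. If $i$ has no in-neighbor, (3) gives $v_i(k)\le\gamma_i(r)$. Otherwise it gives $v_i(k)\le\gamma_{(j,i),r}(v_j(\ell))$ for some edge $(j,i)$ and some $\ell\in[k-M,k-1]$.

This step can be applied up to $H$ times without leaving $[k-K,k]$. We obtain either $v_i(k)\le\theta_w(r)$ with $|w|=H$, or $v_i(k)\le\gamma_{w,r}(\gamma_j(r))$ with $|w|<H$ and $w$ starting at $j$. These finitely many functions of $r$ are continuous, nondecreasing and zero at zero, so they have a common majorant $\vartheta\in\mathcal K_\infty$. Thus $R(k):=\max_iv_i(k)\le\vartheta(r)$.

For $k<K$, assume without loss of generality that $\sigma\ge\mathrm{id}$. Then Assumption 1(b) gives $R(k)\le\sigma^K(\max\{R(0),\|u\|_{[0,k-1]}\})$. Put $\underline\alpha(s):=\min_i\underline\alpha_i(s/\sqrt n)$ and $\overline\alpha:=\max_i\overline\alpha_i$, so that $\underline\alpha(|x(k)|_{\mathcal A})\le R(k)\le\overline\alpha(|x(k)|_{\mathcal A})$. Then (1) holds with
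$$\beta(\cdot,k)=\underline\alpha^{-1}\circ\sigma^K\circ\overline\alpha\quad(k<K),\qquad\chi=\underline\alpha^{-1}\circ\max\{\sigma^K,\vartheta\}.$$

*Step 4: proof of (b).* Let $w=e_1\cdots e_L$ be an $N$-free walk with $L=H-1$, visiting $i_0,\dots,i_L$. Put $s_t:=H-t$ and $\varphi(z):=\min\{1,\max\{0,1+2z\}\}$. Choose $\rho\in(0,1)$ with $c:=\rho^{1-M}\le1+1/(2H)$, and define
$$f_e(s):=\max_{t:\,e_t=e}s_t\,\varphi(s-s_{t-1}),\qquad\gamma_e(s):=f_e(cs).$$
These functions are continuous and nondecreasing, vanish at $0$, and are constant on $[s_0,\infty)$.

For $0\le q\le L$ we have $cs_q\in[s_q,s_q+\frac12]$. Hence $\gamma_e(s_q)=f_e(s_q)=s_t$, where $t$ is the first index after $q$ with $e_t=e$; the value is $0$ if there is no such index. Composing gains from $s_0$ therefore performs the greedy search for a subsequence, and $\gamma_{w'}\not\equiv0$ if and only if $w'\preceq w$. Since $w$ is $N$-free, (4) holds.

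Let $x_i\in\mathbb R^M$, and define
$$x_{i,1}^+=\max_{j:\,(j,i)\in E}f_{(j,i)}(|x_{j,M}|)+u_i,\qquad x_{i,m}^+=x_{i,m-1}\quad(2\le m\le M),$$
with $V_i(x_i):=\max_m\rho^{m-1}|x_{i,m}|$. Since $|x_{j,M}|\le cV_j(x_j)$, we get the dissipation inequality
$$V_i(x_i^+)\le\rho V_i(x_i)+\max_{j:\,(j,i)\in E}\gamma_{(j,i)}(V_j(x_j))+|u_i|.$$
Every entry of $x_i(k+M)$ was written into the first coordinate from the state and input at some time in $[k,k+M-1]$. So (3) holds with $\gamma_i=\mathrm{id}$, and Assumption 1 is satisfied. For $n=2$, (7) applied to $C^N$ also gives the input-dependent loop condition of [4, Thm. 2].

Take $u=0$ and $x_{i_0,1}(0)=s_0$, with all other entries zero. By induction, $x_{i_t,1}(tM)\ge s_t$. Hence $x_{i_L,M}(HM-1)\ge1$. $\blacksquare$

### B. Proof of Theorem 2: Upper Bound

For real $a\ge1$, call a digraph on $[n]$ *$a$-sparse* if it has no cycle of length at most $n/a$. Call a walk $a$-sparse if its edges form such a digraph. The idea is that short cycles are few, and that removing them leaves few longer ones. The encoding by two maps in the next proof is adapted from the standard count of permutations avoiding a monotone pattern [12].

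**Lemma 1.** Let $a\ge b\ge1$. Up to rotation, an $a$-sparse digraph has at most $(5a)^{2n/b}$ cycles of length at most $n/b$.

*Proof.* Put $g:=n/a$ and $h:=\lceil g/2\rceil$. Let $S$ be the vertex set of a cycle $C_0$, with $m:=|S|\le n/b$. Since $m>g$,
$$q:=\lceil m/h\rceil\le3m/g\le3a/b.$$
Root every cycle with vertex set $S$ at $\min S$, and cut its list of vertices into $q$ consecutive blocks of at most $h$ vertices.

Let $C$ be such a cycle. If two vertices lie in a common block of $C$ and in a common block of $C_0$, then they appear in the same order in both. Otherwise there would be a nonempty closed walk of length at most $2(h-1)<g$. Consequently, $C$ is determined by two maps into $[q]$: the block of $C$ containing each vertex, and the block of $C_0$ containing the vertex at each position of $C$.

There are thus at most $q^{2m}\le(3a/b)^{2n/b}$ cycles on $S$. There are at most $\sum_{m\le n/b}\binom nm\le(eb)^{n/b}$ sets $S$, and $9e<25$. $\blacksquare$

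**Lemma 2.** Let $a\ge b\ge1$. An $a$-sparse $N$-free walk can be cut into at most $2nN(5a)^{2n/b}$ segments that are $b$-sparse.

*Proof.* Cut the walk from left to right into $P$ maximal $b$-sparse segments. This is possible because a single edge contains no cycle. Grouping the segments in consecutive pairs gives $\lfloor P/2\rfloor$ disjoint segments. By maximality, each contains all the edges of some cycle of length at most $n/b$.

No cycle $C$ has all its edges in each of $nN$ disjoint segments. Otherwise, taking one suitable edge from each of the first $N|C|$ of them would give a copy of $C^N$. Lemma 1 now yields $\lfloor P/2\rfloor\le(nN-1)(5a)^{2n/b}$, and the claim follows. $\blacksquare$

Put $a_0:=1$ and $a_j:=\tau_j^2$ for $1\le j\le D$. Every walk is $a_D$-sparse, because $a_D\ge n$. An $a_0$-sparse walk has at most $n-1$ edges. Applying Lemma 2 successively for $j=D-1,\dots,0$ gives
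$$H(n,N)\le n\prod_{j=0}^{D-1}2nN\,(5a_{j+1})^{2n/a_j}.$$
We have $\log(5a_{j+1})=\log5+2\tau_j\le5\tau_j$, and $\tau_j\ge2^j$. Hence
$$\sum_{j=0}^{D-1}\frac{\log(5a_{j+1})}{a_j}\le5\nu+\sum_{j\ge1}\frac5{\tau_j}\le10\nu.$$
Since $n\nu=\max\{n,\log N\}$ and $D\le\log^*n$,
$$\log H(n,N)\le D\log N+20n\nu+(D+1)\log(2n)=D\log N+O(n+\log N). \tag{8}$$

### C. Proof of Theorem 2: An Exponential Lower Bound

The construction is a counter that writes its digits forward and then backward.

For $k\ge1$, let $F_k$ be the acyclic digraph on $\{0,\dots,k\}\cup\{0',\dots,k'\}$ with edges $(i,j)$ and $(j',i')$ for $0\le i<j\le k$, and $(i,i')$ for $1\le i\le k$. A *passage* is any path from $0$ to $0'$. To each nonempty increasing sequence $a=(a_1,\dots,a_p)$ in $[k]$, associate the passage
$$0\to a_1\to\dots\to a_p\to a_p'\to\dots\to a_1'\to0'.$$
Let $z$ be the word obtained by concatenating these $2^k-1$ passages in lexicographic order.

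**Lemma 3.** No passage $P$ satisfies $PP\preceq z$.

*Proof.* For a possibly empty increasing sequence $a$, let $z_a$ be the segment of $z$ formed by the passages whose index begins with $a$. Let $i$ be the last entry of $a$, with $i=0$ if $a$ is empty. Within $z_a$, the edge $(i,i')$ occurs at most once. Also within $z_a$, the edges $(i,j)$ and $(j',i')$ occur only in the segment $z_{(a,j)}$, and these segments are disjoint for different $j$.

We show by downward induction on $i$ that no path $P$ from $i$ to $i'$ satisfies $PP\preceq z_a$. This is clear if $P$ is the edge $(i,i')$, which is the only possibility when $i=k$.

Otherwise $P=eP_1f$ with $e=(i,j)$, $f=(l',i')$ and $j,l>i$. If $PP\preceq z_a$, then $efef\preceq z_a$, which forces $j=l$. The copy of $PP$ then begins and ends in $z_{(a,j)}$. So $P_1P_1\preceq z_{(a,j)}$, where $P_1$ is a path from $j$ to $j'$. This contradicts the induction hypothesis. The case $i=0$ is the lemma. $\blacksquare$

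*One copy.* Identify $0'$ with $0$. This gives a digraph on $2k+1$ vertices with hub $0$, in which $z$ is a walk. Every cycle $C$ is a rotation of a passage $P$, and $PP\preceq C^3$. Hence $z$ is $3$-free, and
$$H(G,N)>2^k\quad\text{for all $N\ge3$, for a digraph $G$ on $2k+1$ vertices with a hub.} \tag{9}$$

*Two copies.* Take two copies of $F_k$, and identify the vertex $0'$ of each with the vertex $0$ of the other. This gives $4k+2$ vertices. For each index $a$ in lexicographic order, traverse its passage in the first copy and then in the second.

Whatever its root, a cycle contains a whole passage of at least one copy as a segment. Applying Lemma 3 to that copy shows that the walk is $2$-free. The two-vertex cycle also gives $H(n,N)\ge2N$. Therefore, for all $n,N\ge2$,
$$\log H(n,N)\ge\max\{\lfloor(n-2)/4\rfloor,\ 1+\log N\}=\Omega(n+\log N). \tag{10}$$

For Remark 2, keep only the indices with $a_p=k$ and $a_j-a_{j-1}\in\{1,2\}$ for all $j$, where $a_0=0$. The resulting walk is a subsequence of the previous one, so it is still $2$-free. Its edges form a digraph with in-degrees and out-degrees at most two. The number of indices kept is a Fibonacci number, which is exponential in $k$.

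### D. Proof of Theorem 2: The Iterated Logarithm

We prove that
$$H(n,N)\ge\big(N/(2J)\big)^J\qquad\text{whenever }J:=D-4\ge1. \tag{11}$$
Let $Q:=\lfloor(N-1)/J\rfloor$. If $Q=0$, then $N\le J$ and (11) is trivial. Assume $Q\ge1$, so that $Q\ge N/(2J)$.

*Widths.* Let $m>n/2$ be the largest power of two not exceeding $n$. Define
$$p_0:=1,\qquad p_{j+1}:=p_j\,2^{\lceil4\nu p_j\rceil+2}.$$
Then $p_{j+1}\le2^{8\nu p_j}$. The numbers $y_j:=16\nu p_j$ therefore satisfy $y_{j+1}\le y_j2^{y_j/2}\le2^{y_j}$.

Moreover, $\tau_1\ge\nu+1$, $\tau_2\ge2\nu+2$, and $\tau_3\ge4^{\nu+1}\ge16\nu=y_0$. Hence $y_j\le\tau_{j+3}$ for all $j$, and $p_J\le\tau_{D-1}/16<n/16<m/8$.

*Refining a ring.* A *ring of width $p$* is obtained by partitioning $[m]$ into cyclically ordered cells of size $p$ and taking all edges from each cell to the next.

Consider a ring of width $p_{j+1}$, where $j<J$. It has $k=m/p_{j+1}\ge8$ cells. Fix a splitting of each cell into $s=p_{j+1}/p_j$ subcells of size $p_j$. Arrange all the subcells in a cyclic order in which the successor of a subcell always lies in the next cell. Each such order defines a ring of width $p_j$ that is a subgraph of the given ring. We call it a *refinement*. The number of refinements is
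$$(s-1)!\,(s!)^{k-1}\ge(s/e)^{sk/2}\ge2^{4\nu p_j\cdot m/(2p_j)}\ge2^{\nu n}\ge N.$$

Two different refinements have no cycle in common. Indeed, a cycle in the first uses an edge from every subcell to its successor, and some subcell has a different successor in the second.

*The walk.* Build a tree of depth $J$ whose root is a ring of width $p_J$, and in which each inner node has $Q$ distinct refinements as children. The $Q^J$ leaves have width one, so they are Hamiltonian cycles on $[m]$. Let $w$ traverse each leaf once, starting at vertex $1$, in depth-first order. The leaves below a node form a segment of $w$ that uses only edges of that node.

Let $C$ be a cycle. If the root does not contain $C$, then $C\not\preceq w$. Otherwise, the nodes containing $C$ form a path down from the root, because siblings share no cycle. Cut $w$ into the segments of the children that branch off this path, together with the leaf on the path, if there is one.

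There are at most $JQ\le N-1$ such segments. Each either misses an edge of $C$ or has length $|C|$. By (O), each holds at most $|C|$ consecutive letters of $C^N$. So $w$ is $N$-free. Since $|w|=mQ^J$, this proves (11).

*Conclusion.* For $D\ge5$, (11) gives
$$\log H(n,N)\ge D\log N-4\log N-D\log(2D).$$
For $D\le4$ this inequality is trivial. Since $D\log(2D)=O(n)$, combining it with (8) proves (5).

The upper bound in (6) follows from (8). Adding a sufficiently large constant multiple of (10) to the lower bound in (5) gives the lower bound in (6). The two special cases follow from $D\le\log^*n$, with equality when $N=2^n$. $\blacksquare$

### E. Proof of Theorem 3(a)

*Upper bound.* We use last exits, as in the proof of the Markov chain tree theorem [13]. Let $w=e_1\cdots e_L$ be $N$-free, with $e_t=(i_{t-1},i_t)$. At most $n-1$ indices $t\ge1$ reach a vertex that has not been visited before.

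For any other index $t$, let $t_1$ be the last index up to $t$ at which $w$ leaves $i_t$. While $t_q<t$, let $t_{q+1}$ be the last index up to $t$ at which $w$ leaves $i_{t_q}$. Then $t_1<\dots<t_p=t$, and the edges $e_{t_q}$ have distinct tails. Thus $C_t:=e_{t_1}\cdots e_{t_p}$ is a cycle, and each $t_q$ is the last occurrence of its edge up to $t$.

Fix a cycle $C$, and consider the indices $t$ for which $C_t$ is a rotation of $C$. Let $\lambda(t)$ be the greatest length of a walk along $C$ that ends with the edge $e_t$ and is a subsequence of $e_1\cdots e_t$. Since $w$ is $N$-free,
$$|C|\le\lambda(t)\le N|C|-1.$$

Let $t<t'$ be two such indices. Write $C_{t'}=e_{t_1'}\cdots e_{t_p'}$, and choose $q$ with $e_{t_q'}=e_t$. Then $t_q'\ge t$. There are two cases.

- If $q<p$, a walk attaining $\lambda(t)$ can be extended by $e_{t'_{q+1}}\cdots e_{t'_p}$.
- If $q=p$, then $e_{t+1}$ leaves $i_t=i_{t'}$, so $t_1'>t$. The walk can be extended by all of $C_{t'}$.

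In both cases $\lambda(t')>\lambda(t)$. Hence there are at most $(N-1)|C|$ such indices. Summing over cycles up to rotation gives $L\le n-1+(N-1)\Lambda(G)$.

*Lower bound.* Let $G$ be strongly connected, with $Q\le\Lambda(G)/2$ cycles up to rotation. We may assume $R:=N-\Lambda(G)\ge1$. Traverse each of the $Q$ cycles $R$ times in succession, and join these segments by $Q-1$ simple paths. The walk has length at least $R\Lambda(G)$.

For a given cycle $C$, one segment has length $R|C|$, and each of the other $2Q-2$ segments misses an edge of $C$. By (O), the walk holds at most $(R+2Q-2)|C|<N|C|$ consecutive letters of $C^N$. So it is $N$-free. $\blacksquare$

### F. Proof of Theorem 3(b)

The lower bound is (9), with an isolated vertex added when $n$ is even.

For the upper bound, label the hub $n$, and label the other vertices in a topological order of the acyclic graph that remains. A *round* is a cycle rooted at the hub. The heads of its edges increase. An $N$-free walk $w$ consists of $T$ consecutive rounds and fewer than $2n$ further edges, so it suffices to bound $T$.

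Fix $\varepsilon>0$, and put
$$r:=\lceil n^{1/3}\rceil,\qquad b:=2^r,\qquad a:=\lceil(1+\varepsilon)n/r^2\rceil,\qquad L:=\lfloor rN+(r/2+N)a\rfloor+1.$$
Suppose that $T\ge b^L$, and index the first $b^L$ rounds lexicographically by $t\in[b]^L$.

Split $[n]$ into $r$ consecutive intervals of size at most $\lceil n/r\rceil$. Write round $t$ as $X_1(t)\cdots X_r(t)$, where the possibly empty segment $X_j(t)$ consists of the edges with head in the $j$-th interval. Each $X_j$ takes at most $m:=n2^{\lceil n/r\rceil}$ values.

*A typical round.* Call $(j,\ell)\in[r]\times[L]$ *good* for $t$ if there are $t',t''$ that agree with $t$ in the first $\ell-1$ digits and satisfy
$$t'_\ell<t_\ell<t''_\ell,\qquad X_j(t')=X_j(t'')=X_j(t).$$
Otherwise call it *bad*. For a bad pair, $t_\ell$ is the least or the greatest digit compatible with the earlier digits and the value $X_j(t)$. Hence, for each $j$, the number of $t$ with at least $a$ bad levels $\ell$ is at most
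$$m\binom La2^ab^{L-a}\le m(2L/b)^ab^L.$$

We have $\log(rm)=(1+o(1))n/r$, while $a\log(b/(2L))\ge(1+\varepsilon-o(1))n/r$. So $rm(2L/b)^a<1$ for large $n$. Therefore some $t$ has fewer than $a$ bad levels for every $j$. Fix this $t$, and let $C$ be its round.

*Two scans.* Scan the levels $\ell=1,\dots,L$ with an integer counter, whose value at level $\ell$ is $P_\ell$, starting from $P_1=1$. At level $\ell$, inspect the pair $(j,\ell)$ with $j\equiv P_\ell\pmod r$. If it is good, select a corresponding round $t'$ and increase the counter by one. Otherwise leave the counter unchanged.

The selected rounds occur in chronological order. They contain, in turn, $X_1(t),\dots,X_r(t),X_1(t),\dots$. Since $C^N\not\preceq w$, the counter increases fewer than $rN$ times.

Now scan $\ell=L,\dots,1$ in the same way with a counter $Q_\ell$, starting from $Q_L=1$ and selecting the rounds $t''$. These also occur in chronological order, so this counter also increases fewer than $rN$ times. Each scan therefore inspects at least $L-rN$ bad pairs.

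A pair is inspected by both scans only if $r$ divides $P_\ell-Q_\ell$. As $\ell$ increases, $P_\ell$ is nondecreasing and $Q_\ell$ is nonincreasing, and their difference stays in $(-rN,rN)$. The difference thus takes fewer than $2N$ values divisible by $r$. While it is constant, both counters are constant. Hence at most $2Na$ bad pairs are inspected twice.

There are at most $ra$ bad pairs in total, so
$$2(L-rN)\le ra+2Na.$$
This contradicts the choice of $L$. Therefore, for large $n$, we have $\log T<rL=(1+\varepsilon+o(1))n/2$. Since $\varepsilon$ was arbitrary, the claim follows. $\blacksquare$

## VI. CONCLUSIONS

For networks with max-aggregated gains, the finite-horizon small-gain theorem holds under a cycle-by-cycle condition, and its optimal horizon is $M\,H(G,N)$. In the worst case over graphs, $\log H=\Theta(n+D\log N)$ for all $n,N\ge2$. A condition that settles two subsystems in $2NM$ steps can thus leave $n$ subsystems unsettled for exponentially many steps. We determined the base of this exponential for networks with a hub and fixed $N\ge3$. The base for general graphs, and for networks with a hub when $N=2$, remains open.
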